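# Performance limits of adaptation over asynchronous networks: added links can erase the cooperation gain of short-packet algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive networks are expected to tolerate asynchronous events and to learn better when their links succeed more often. We show that both expectations can fail for every algorithm whose packets are short and are composed before the sender knows who will receive them. For a drifting scalar parameter in Gaussian noise, we construct a stationary asynchronous network with dependent link failures, known statistics, and a hub that broadcasts to all agents. On average, at most $n$ of its polynomially many agents take a measurement at each instant. Packets of $O(\log n)$ bits divide the steady-state error of the hub working alone by $n^{1/2-o(1)}$. After links are added, no algorithm with packets of $n^{o(1)}$ bits divides it by more than $n^{o(1)}$. For a constant parameter, $N$ agents, and an unknown topology of one-way links, the loss reaches $N^{1-o(1)}$ when the packet length and the number of iterations are $N^{o(1)}$ and the iterations suffice to cross the network. Both exponents are the largest possible. The lower bounds cover nonlinear and randomized algorithms with unlimited memory.**

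## I. Introduction

Cooperation lets an agent benefit from measurements that it never sees. In diffusion strategies, this benefit is carried by a single estimate per transmission, however large the network. Zhao and Sayed [1] showed that the benefit survives random link failures and random idling: on a fixed network, performance is essentially unaffected as the step-size vanishes. A related asymptotic guarantee holds for gradient-push [2]. Nassif, Richard, Ferrari, and Sayed [3], [4] carried the mean-square analysis over to multitask networks. They also reported, from simulations, that a cluster learns better when its probabilities of success increase [3].

In this work, we ask whether some algorithm can make these two properties hold on all networks. The benchmark is *flooding*, in which agents forward every measurement they know. Flooding loses no information and can only improve when links are added, but its packets grow with the network. We show that an algorithm with short packets can lose almost the entire gain of flooding, and that adding links can cause this loss. This happens within a single cluster, so it also limits multitask strategies.

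The obstacle is that one measurement may arrive along many paths. This is a familiar problem in data fusion [5]. Duplicate-insensitive sketches [6], [7] address it, but their accuracy is set by the packet length. Lower bounds are known for counting in directed networks [8], summing under failures [9], and averaging in anonymous networks [10]. They concern a prescribed function of the inputs, whereas an estimator may drop or reweight data freely. For instance, keeping the larger of two overlapping data sets costs only a factor of two.

Other works show that information is lost under particular learning rules, such as announcing one's posterior belief [11] or one's least-squares prediction [12], [13]. These losses need not persist under other rules. Bounds for estimation under communication constraints [14], [15] do apply to all algorithms, but their losses come from a large dimension or from very few bits. Here the parameter is scalar, and logarithmic packets suffice on a subnetwork. To our knowledge, no earlier bound shows that added links can remove almost all of the statistical gain of every short-packet algorithm.

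In our construction, about half of the inputs of each agent come from a small shared pool, and the agent cannot recognize them. A change of the parameter is then almost indistinguishable from a change in how often the pool members are heard. What remains is a weak signal in each packet, and the next layer hides that signal in the same way. The proof uses standard tools: the conditional-score form of Fisher information, as in [15], the Poisson add-one identity [16], and two-point testing [17].

**Notation.** The symbol $C$ denotes positive absolute constants that may change from line to line. Logarithms are natural unless stated otherwise. We write $\|A\|_p=(\mathbb E|A|^p)^{1/p}$ for a random variable $A$, and $\nu(f)$ for the mean of $f$ under a distribution $\nu$.

## II. Asynchronous Adaptation with Short Packets

### A. Data and algorithms

We use the data model of [3] with one cluster and a scalar parameter. When agent $k$ is on at instant $i$, it observes $x_k(i)$ and

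$$d_k(i)=x_k(i)\,w^\star(i)+z_k(i).\tag{1}$$

The regressors are fair $\pm1$ signs, the noises are standard Gaussian, and all are independent. We call $u_k(i)=x_k(i)d_k(i)$ the measurement. It is Gaussian with mean $w^\star(i)$ and unit variance. The activity of agents and links is independent of the data.

At instant $i$, agent $k$ takes a measurement if it is on. Over each incoming link that is up, it receives the sender's label and the packet that the sender composed at instant $i-1$. It then produces an estimate $w_k(i)$ and its next packet. We write $\mathrm{MSD}_k(i)=\mathbb E|w^\star(i)-w_k(i)|^2$ for its mean-square deviation, and $\mathrm{MSD}_{net}(i)$ for the average over all agents.

**Assumption 1:** (Short packets) Each packet has $B$ bits and is the same for all receivers. An agent's packets and estimates are arbitrary functions of its label, the time, its own data, and everything it has received. They may also depend on private or shared random numbers that are independent of the data and the links. ■

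This class includes diffusion, consensus, and sketching algorithms with finite word length. It excludes advance knowledge of which links will carry a packet.

### B. A layered random graph

Fix integers $r\ge100$ and $h\ge1$. The graph $\mathbb G(r,h)$ has one vertex at level $h$, called the root. For $\ell=h-1,\dots,0$, we create level $\ell$ by the following independent draws.

1. Each vertex of level $\ell+1$ receives a Poisson$(r)$ number of new *private* children.
2. We add a Poisson$(r^4)$ number of *shared* vertices. Each shared vertex $s$ has an exponential mark $\omega_s$ of mean one.
3. Each such $s$ is joined to each vertex $j$ of level $\ell+1$ by $n_{sj}\sim\text{Poisson}(\pi_s)$ parallel edges, where $\pi_s=\omega_s/r^3$.

Edges point toward the root. In a physical network, parallel edges form one link.

Let $J_\ell$ be the size of level $\ell$. Given $J_{\ell+1}$, it is Poisson with mean $r^4+rJ_{\ell+1}$. Hence $\|J_\ell\|_2\le r^4+1+r\|J_{\ell+1}\|_2$, and the total size $J$ satisfies

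$$\|J\|_2\le2r^{h+3}.\tag{2}$$

The private descendants of the root form its *private tree*. The number of level-zero vertices in this tree has mean $r^h$ and variance at most $r^{2h}/(r-1)$. By Chebyshev's inequality,

$$\mathbb P\{\text{the private tree has at least }r^h/2\text{ vertices}\}\ge0.95.\tag{3}$$

## III. Stochastic Performance Analysis

We first study an abstract experiment on $\mathbb G(r,h)$. Each non-root vertex emits a symbol from an alphabet $\mathcal A$ of size at most $e^b$. A vertex sees the multiset of its children's symbols, counted with edge multiplicities, but is not told which children are shared. Throughout, $K$ satisfies

$$\max\{2b,\ 24h\log r\}\le K\le r.\tag{4}$$

### A. Behavior of one layer

Suppose that the symbols at one level are independent with law $\nu$. Let $Z$ consist of the symbols $M_s$ and marks $\omega_s$ of the shared vertices at that level.

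Consider one vertex of the next level. Given $Z$, its children form a Poisson process $X$. The intensity is $r\nu(a)$ for private children with symbol $a$, and $\pi_s$ for the shared vertex $s$. The vertex emits $M\in\mathcal A$ through a fixed random map of the multiset of symbols. For a function $y:\mathcal A\to[-1,1]$, define

$$S=\sum_{\text{private children}}y\;-\sum_{\text{shared children}}y,\qquad \epsilon(m)=\mathbb E\{S\mid M=m,Z\},\tag{5}$$

where $y$ is evaluated at each child's symbol, with multiplicity. We show that $\epsilon(M)$ is at most of order $K$, however large $r$ is.

*Step 1: Batches.* Assign the shared vertices independently and uniformly to $r^2$ batches, and include this assignment in $Z$. This does not change $\epsilon$. The batches are independent Poisson samples of mean size $r^2$. For batch $t$, let $\lambda_t=\sum_{s\in t}\pi_s$, and let $N_t$ be the number of points of $X$ in the batch.

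Fix $m$ with $g=\mathbb P\{M=m\mid Z\}>0$. Write $\mathbb P_m$ and $\mathbb E_m$ for conditioning on $Z$ and $M=m$. Let $g_t$ be the probability of emitting $m$ when batch $t$ is deleted. It is positive, because private children alone can produce every possible multiset.

Let $g_t\phi_t(a)$ be the probability of emitting $m$ when batch $t$ is deleted and one extra symbol $a$ is inserted. The function $\phi_t$ does not depend on batch $t$. Set

$$p_t=\mathbb P_m\{N_t=0\}=e^{-\lambda_t}g_t/g.$$

*Step 2: Exchanging private and shared children.* Let $X(a)$ count the private children with symbol $a$. A Poisson variable $P$ of mean $\lambda$ satisfies $\mathbb E\{Pf(P)\}=\lambda\mathbb Ef(P+1)$. Therefore

$$\mathbb E_m\{X(a)\mathbf 1_{N_t=0}\}=p_t\,r\nu(a)\,\phi_t(a).\tag{6}$$

For $s$ in batch $t$, direct computation gives

$$\mathbb P_m\{N_t=1,\ s\in X\}=p_t\,\pi_s\,\phi_t(M_s).\tag{7}$$

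The same function $\phi_t$ appears in both identities because the vertex sees only symbols. Define

$$D_t=\frac1r\,\nu(y\phi_t)-\sum_{s\in t}\pi_s\,(y\phi_t)(M_s).$$

By (6) and (7), $\sum_tp_tD_t$ equals $\mathbb E_mS$ with two modifications. The private sum is multiplied by the fraction of batches with $N_t=0$, which is at least $1-|X|/r^2$. The shared sum omits the batches with $N_t\ge2$. Hence, with $U=\sum_tN_t\mathbf 1_{N_t\ge2}$,

$$\Big|\epsilon(m)-\sum_tp_tD_t\Big|\le r^{-2}\,\mathbb E_m|X|^2+\mathbb E_mU.\tag{8}$$

*Step 3: A typical event.* Let $\psi:\mathcal A\to[-1,1]$ be independent of batch $t$, and put

$$\Delta_t(\psi)=\sum_{s\in t}\omega_s\psi(M_s)-r^2\nu(\psi).$$

Conditionally on $\psi$, for $|\tau|\le1/2$,

$$\log\mathbb Ee^{\tau\Delta_t(\psi)}=r^2\,\nu\Big(\frac{\tau^2\psi^2}{1-\tau\psi}\Big)\le2r^2\tau^2.$$

Taking $\tau=\pm K/(4r)$ gives $\mathbb P\{|\Delta_t(\psi)|>rK\}\le2e^{-K^2/8}$. Apply this bound, for every $t$ and $m$, to

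$$\psi=1\qquad\text{and}\qquad\psi=\tfrac18\,y\phi_t\mathbf 1_{\phi_t\le8}.$$

By (4), all these deviations are at most $rK$ except with probability $2r^2(e^b+1)e^{-K^2/8}\le e^{-K/2}$. In addition, the emitted symbol has $g\ge e^{-K}$ except with probability $e^{b-K}\le e^{-K/2}$.

Assume from now on that both events hold. The choice $\psi=1$ gives $\lambda_t\le2/r$, so $X$ has total intensity at most $3r$.

*Step 4: The error in (8).* For any random variable $A$, Jensen's inequality gives

$$\mathbb E_mA\le\log(1/g)+\log\mathbb E\{e^A\mid Z\}.\tag{9}$$

We have $\log\mathbb E\{e^U\mid Z\}\le\sum_t(e\lambda_t)^2\le30$, so $\mathbb E_mU\le K+30$. Since $(\log v)^2$ is concave for $v\ge e$, we also have

$$\mathbb E_m(|X|+1)^2\le\big(1+K+3(e-1)r\big)^2\le64r^2.$$

The right-hand side of (8) is thus at most $K+94$.

*Step 5: The main term.* We use one consequence of (9). If a Poisson count has mean $\lambda$ and conditional mean $v$, then $v\le\log(1/g)+(e-1)\lambda$. In particular,

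$$v\ge4\lambda\quad\Longrightarrow\quad v\le2\log(1/g).\tag{10}$$

Split $\sum_tp_tD_t$ into three parts.

- *Terms with $\phi_t\le8$.* By Step 3, they contribute at most $r^2\cdot8r^{-3}\cdot rK=8K$.

- *Private terms with $\phi_t>8$.* Apply (10) in the experiment with batch $t$ deleted, counting the private children with such symbols. Since $g_t\ge p_tg$,
$$r\nu(\phi_t\mathbf 1_{\phi_t>8})\le2\log(1/g_t)\le2K+2\log(1/p_t).$$
Multiplying by $p_t/r^2$ and summing over $t$ gives at most $2K+1$.

- *Shared terms with $\phi_t>8$.* Let $H$ contain these vertices, together with every member of a batch with $p_t<1/2$. By (7), their contribution is at most $\mathbb E_mX(H)$. In a batch with $p_t\ge1/2$, each $s\in H$ has conditional mean count at least $4\pi_s$, again by (7). A batch with $p_t<1/2$ has $\mathbb E_mN_t\ge1/2\ge4\lambda_t$. Hence (10) gives $\mathbb E_mX(H)\le2K$.

In total, $|\epsilon(m)|\le13K+95\le20K$. We have proved the following result.

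**Lemma 1:** (Masking by one layer) Under (4), for every $\nu$, every $|y|\le1$, and every random map producing $M$ from the multiset of symbols,

$$\mathbb P\{|\epsilon(M)|>20K\}\le2e^{-K/2}.\qquad■$$

### B. Information reaching the root

Now give every vertex $T$ independent Gaussian measurements of unit variance. At level $\ell$, the $t$-th measurement has mean $c_{\ell,t}+\theta\varphi_{\ell,t}$. The coefficients are fixed, and $|\varphi_{\ell,t}|\le1$.

Each non-root vertex $j$ computes its symbol $M_j$ from its measurements, its multiset, and independent random numbers. The map may depend on the level, but not on $\theta$. Let $V$ consist of the root's measurements and multiset.

Fix $\theta$, and let $\xi_j$ be the score of the measurements of vertex $j$. It is centered Gaussian with variance at most $T$. For bounded $F$,

$$\partial_\theta\,\mathbb EF(V)=\mathbb E\Big\{F(V)\sum_j\xi_j\Big\},$$

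where differentiation is justified by (2). The Fisher information of $V$ is therefore $I(\theta)=\|\mathbb E\{\sum_j\xi_j\mid V\}\|_2^2$.

Write $A\equiv A'$ when $\mathbb E\{A\mid V\}=\mathbb E\{A'\mid V\}$. We shall replace $\sum_j\xi_j$, one level at a time, by an equivalent variable of small norm.

Let $\mathcal Z_\ell$ be generated by the symbols and marks of the shared vertices at levels at most $\ell$, with $\mathcal Z_{-1}$ trivial. Vertices of one level have disjoint sets of private descendants. By induction, given $\mathcal Z_{\ell-1}$ and the graph on levels $\ell$ and above, the level-$\ell$ symbols are independent. Their common law $\nu_\ell$ depends only on $\mathcal Z_{\ell-1}$.

*Step 1: Passing one level.* Let $\ell\le h-2$. Let $y_\ell$ be a $\mathcal Z_{\ell-1}$-measurable function on $\mathcal A$ with $\nu_\ell(y_\ell)=0$ and $|y_\ell|\le Y_\ell$, where $Y_\ell$ is deterministic. For the shared vertices $s$ of level $\ell$, define

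$$\Omega_\ell=\sum_s\omega_sy_\ell(M_s),\qquad n_s=\sum_jn_{sj}.$$

The variable $\Omega_\ell$ is a centered compound Poisson sum, so $\|\Omega_\ell\|_2\le\sqrt2\,r^2Y_\ell$.

Condition on the graph, all measurements and symbols, and the marks below level $\ell$. This determines $V$ and $y_\ell$. The mark $\omega_s$ then has a Gamma law with shape $1+n_s$ and rate $1+J_{\ell+1}/r^3$. Taking its mean gives

$$\sum_s(1+n_s)\,y_\ell(M_s)\equiv(1+J_{\ell+1}/r^3)\,\Omega_\ell.$$

Add the private vertices of level $\ell$ and rearrange:

$$\sum_{j\text{ at level }\ell}y_\ell(M_j)\equiv\Omega_\ell+\sum_{j\text{ at level }\ell+1}\big(S_j+\Omega_\ell/r^3\big).\tag{11}$$

Here $S_j$ is the signed sum (5) for vertex $j$ and the function $y_\ell$. Since $\mathbb E\{S_j\mid\mathcal Z_\ell\}=-\Omega_\ell/r^3$, each term of the last sum is conditionally centered.

Given $\mathcal Z_\ell$ and the graph on levels $\ell+1$ and above, the triples $(S_j,\xi_j,M_j)$ at level $\ell+1$ are independent. They affect $V$ only through the symbols $M_j$. We may therefore replace $S_j+\xi_j$ by $f_{\ell+1}(M_j)$, where

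$$f_{\ell+1}(m)=\mathbb E\{S_j+\xi_j\mid M_j=m,\mathcal Z_\ell\}.$$

This yields

$$\sum_{\text{level }\ell}y_\ell(M_j)+\sum_{\text{level }\ell+1}\xi_j\;\equiv\;\Omega_\ell+\sum_{\text{level }\ell+1}\big[f_{\ell+1}(M_j)-\nu_{\ell+1}(f_{\ell+1})\big].\tag{12}$$

*Step 2: Truncation.* Apply Lemma 1 conditionally on $\mathcal Z_{\ell-1}$. Also, by Jensen's inequality, any conditional expectation of $\xi_j$ is sub-Gaussian with variance proxy $T$. Together these facts give

$$\mathbb P\big\{|f_{\ell+1}(M_j)|>20KY_\ell+\sqrt{KT}\big\}\le4e^{-K/2}.$$

Set $f_{\ell+1}$ to zero where its absolute value exceeds this threshold, and center the result under $\nu_{\ell+1}$. This defines $y_{\ell+1}$, with $Y_{\ell+1}=40KY_\ell+2\sqrt{KT}$.

The discarded part of (12) is a sum $R_{\ell+1}$ of conditionally independent centered terms. The number of children of a vertex has fourth norm at most $Cr$, so $\|f_{\ell+1}(M_j)\|_4\le CrY_{\ell+1}$. By Hölder's inequality, (2), and (4),

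$$\|R_{\ell+1}\|_2\le\sqrt{2r^{h+3}}\cdot CrY_{\ell+1}\cdot e^{-K/8}\le CY_{\ell+1}.$$

*Step 3: Summation.* At level zero there are no children. We start from $f_0(m)=\mathbb E\{\xi_j\mid M_j=m\}$ and truncate in the same way, with $Y_0=2\sqrt{KT}$. Then $Y_\ell\le(42K)^{\ell+1}\sqrt T$. Iterating (12) gives

$$\sum_j\xi_j\;\equiv\;\xi_{\rm root}+\sum_{\ell=0}^{h-2}\Omega_\ell+\sum_{\ell=0}^{h-1}R_\ell+\sum_{\text{level }h-1}y_{h-1}(M_j).$$

The last sum has norm at most $\sqrt{r^4+r}\,Y_{h-1}$. The triangle inequality now proves our central estimate.

**Lemma 2:** (Information at the root) Under (4), for all maps used by the vertices and all $\theta$,

$$I(\theta)\le T\,\Gamma,\qquad\Gamma\triangleq r^4(CK)^{2h}.\tag{13}$$

Consequently, the laws of $V$ at $\theta$ and $\theta+\delta$ are within total variation distance $\frac12|\delta|\sqrt{T\Gamma}$. ■

By (3), the private tree alone holds information of order $Tr^h$. Each additional level multiplies the available information by $r$, but multiplies the bound (13) only by $(CK)^2$.

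To exploit this gap, let $n\to\infty$ with $24\log n\le K=n^{o(1)}$, and choose

$$r=\Big\lceil e^{\sqrt{\log n\,\log K}}\Big\rceil,\qquad h=\max\{h':10r^{h'+3}\le n\}.\tag{14}$$

For large $n$, we have $24h\log r\le K\le r$ and $1\le h\le\sqrt{\log n/\log K}$. Hence

$$\Gamma\le e^{C\sqrt{\log n\,\log K}}=n^{o(1)},\qquad r^h>\frac n{10r^4}=n^{1-o(1)}.\tag{15}$$

### C. Transient behavior analysis

Let $w^\star$ be constant, and let all agents be on. Suppose that $10r^{h+3}\le N$ and $K=2BT+24\log N\le r$.

Give the vertices of $\mathbb G(r,h)$ independent uniform labels in $\{1,\dots,N^3\}$. Run any algorithm for $T$ instants, using the edges as permanent one-way links, and condition on its shared random numbers.

Take the symbol of an agent to be its label together with its $T$ packets. Then (4) holds. Since the graph is acyclic, this symbol is a random function of the agent's measurements and its children's symbols. Repeated symbols are merged, and the function is defined arbitrarily when labels conflict. Lemma 2 therefore applies.

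Put $\delta=(T\Gamma)^{-1/2}$ and choose $w^\star$ uniformly in $\{0,\delta\}$. The two laws of $V$ are within distance $1/2$. The root therefore errs by at least $\delta/2$ with probability at least $1/4$.

By (2) and (3), with probability at least $0.9$ the graph has at most $N$ vertices, distinct labels, and a private tree of size at least $r^h/2$. For some such labelled graph and some $w^\star\in\{0,\delta\}$, the error probability is thus at least $0.15$. Adding isolated agents gives the following result.

**Theorem 1:** (Transient limit) Let $10r^{h+3}\le N$ and $K=2BT+24\log N\le r$. For every algorithm satisfying Assumption 1, there exist a constant $w^\star\in[0,1]$ and a network of $N$ agents, with distinct labels in $\{1,\dots,N^3\}$ and permanent one-way links, with the following properties. The network contains a tree of depth at most $h$, with at least $r^h/2$ agents, directed toward an agent $o$. Nevertheless,

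$$\mathrm{MSD}_o(T)\ge\frac1{T\,r^4(CK)^{2h}}.$$

If $BT=N^{o(1)}$, the choice (14) with $n=N$ gives a tree with $N^{1-o(1)}$ agents and depth at most $\sqrt{\log N}$, while $\mathrm{MSD}_o(T)\ge N^{-o(1)}/T$. ■

### D. Steady-state behavior analysis

In Theorem 1, the horizon is limited and the network depends on the algorithm. We now remove both restrictions.

Fix $\alpha\ge1$ and let $n\to\infty$ with $B=n^{o(1)}$. The parameter follows a random walk with independent centered Gaussian increments of standard deviation $\gamma$. Set

$$\gamma=n^{-\alpha},\qquad N=\lceil n^{5\alpha}\rceil,\qquad K=2B+24\log N,$$

and choose $r,h$ by (14).

One of the $N$ agents is a *hub*. It is always on, and at every instant it may broadcast a message of unlimited length to all agents. The other agents obey Assumption 1.

For each integer $j$, draw an independent copy of $\mathbb G(r,h)$, called wave $j$. Its root is the hub, and its other vertices are assigned to independent uniformly chosen non-hub agents. Cancel the wave if one of these agents occurs twice in it, or also occurs in one of the $h$ preceding draws.

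In a wave that is not cancelled, each agent of level $\ell$ is on at instant $j-h+\ell$. At that instant, its links to its children are up in both directions. Apart from the hub's own measurements and broadcasts, there is no other activity.

We call this the *full network*. Its activity is stationary, and by (2) it takes at most $n$ measurements per instant on average. The *sparse network* has the same active agents, the same broadcasts, and the same private links, but omits the links created in item 3 of Section II-B.

Consider any algorithm on the full network, an agent $k$, and a sufficiently late instant $i$. Define

$$W=\Big\lceil\frac1{\gamma\sqrt\Gamma}\Big\rceil,\qquad\varphi(t)=\max\Big\{0,\,1-\frac{i-t}W\Big\}\quad(t\le i).$$

We examine the effect of replacing the path $w^\star$ by $w^\star+\theta\varphi$. Waves $j\le i-W$ are unaffected, and waves $j>i$ do not reach the hub by instant $i$. The $W$ remaining waves start at or after $i_0=i-W+1-h$.

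*Step 1: Separating the waves.* Consider an auxiliary system in which these $W$ waves are never cancelled and each of their non-root vertices is run by a separate copy of its agent. The copy starts from that agent's memory just before $i_0$. Afterwards it hears the hub and takes part only in its assigned role. If $k$ is not the hub, its final estimate is produced by a further copy that hears only the hub.

The two systems can be coupled to produce the same $w_k(i)$, unless a non-hub label is repeated, or equals $k$, among the waves $i_0-h,\dots,i+h$. By (2), this has probability at most

$$C(W+4h)^2n^2/N=o(1).$$

*Step 2: Information in the window.* In the auxiliary system, condition on the unperturbed path, the shared random numbers, the history before $i_0$, the waves $j\le i-W$, and the hub's random numbers. Let $V_j$ be the hub's measurement and incoming symbols at instant $j$. A symbol now consists of a label and one packet, so (4) holds.

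The broadcasts that influence wave $j$ are determined by the earlier $V_{j'}$ and the conditioned variables. All of these are independent of the graph, labels, and noises of wave $j$. Given them, wave $j$ is the experiment of Lemma 2 with $T=1$.

By the chain rule, the Fisher information of $(V_{i-W+1},\dots,V_i)$ is at most $W\Gamma$. The estimate $w_k(i)$ depends on $\theta$ only through these variables.

*Step 3: Testing.* Put

$$\delta=\tfrac18\min\{\gamma\sqrt W,\ (W\Gamma)^{-1/2}\},\qquad q=\mathbb P\{|w_k(i)-w^\star(i)|<\delta/2\}.$$

Draw $w^\star$ from its prior, but generate the data from $w^\star+\delta\varphi$. By Steps 1 and 2, the estimate lies within $\delta/2$ of $w^\star(i)$ with probability at least $q-1/16-o(1)$.

The shifted path changes the means of $W$ increments by $\delta/W$. Its law is therefore within total variation distance $\delta/(2\gamma\sqrt W)\le1/16$ of the prior. Hence the estimate lies within $\delta/2$ of $w^\star(i)+\delta$ with probability at least $q-1/16$.

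These two events are disjoint, so $q\le0.6$ for large $n$. It follows that $\mathrm{MSD}_k(i)\ge\delta^2/10\ge\gamma/(C\sqrt\Gamma)$.

**Theorem 2:** (Steady-state limit) Fix $\alpha\ge1$, and let $B=n^{o(1)}$, $\gamma=n^{-\alpha}$, and $N=\lceil n^{5\alpha}\rceil$. For large $n$, every algorithm on the full network whose non-hub agents satisfy Assumption 1 has

$$\liminf_{i\to\infty}\mathrm{MSD}_k(i)\ge\gamma\,e^{-C\sqrt{\log n\,\log K}}=\gamma\,n^{-o(1)}$$

at every agent $k$, where $K=2B+24\log N$. The algorithm may be designed with complete knowledge of the network's statistics. ■

## IV. Effect of Adding Links

### A. An efficient algorithm on trees

We use the usual sum-and-count aggregation [18], with modular arithmetic because the parameter is unbounded. An agent that is on rounds its measurement to an adjacent integer, at random and without bias. It adds this integer to the sums just received from its children, and adds one to their total count. It transmits the count and the sum modulo $Q=N^3$. For large $N$, this takes at most $5\log_2N$ bits.

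Suppose that the root obtains the count $c\le N$ and the residue of a sum $\Sigma$. It selects the congruent integer closest to $c\,u_o(i)$. The decoding error vanishes if $|\Sigma-cu_o(i)|<Q/2$, and is always at most $2|\Sigma-cu_o(i)|$. It is therefore at most $4|\Sigma-cu_o(i)|^2/Q$. In both of our settings $\|\Sigma-cu_o(i)\|_4\le CN$, so the decoding error has root-mean-square size at most $C/N$.

The root divides the total of its recent sums by the total count $c_{\rm tot}$. If the measurements involved are distinct and have age at most $A$, then

$$\mathrm{MSD}\le C\big(\mathbb E\{1/c_{\rm tot}\}+A\gamma^2+N^{-2}\big),\tag{16}$$

with $\gamma=0$ for a constant parameter.

### B. Loss of monotonicity

For a constant parameter, consider a tree with $c$ agents and depth at most $T/2$, where $T\le N$. At instant $T$, we have $c_{\rm tot}\ge cT/2$, so (16) gives an MSD of at most $C/(cT)$. Flooding attains this bound on any network that contains the tree.

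Call an algorithm *efficient on trees* if it meets this bound within a factor $N^{o(1)}$, on all such labelled trees and for all $w^\star\in[0,1]$. Theorem 1 has the following consequence.

**Corollary 1:** (Transient loss) Let $BT=N^{o(1)}$ and $T\ge2\sqrt{\log N}$. For every algorithm satisfying Assumption 1, there are a constant parameter and an $N$-agent network with one-way links on which some agent's MSD at instant $T$ is $N^{1-o(1)}$ times that of flooding, or more.

If the algorithm is efficient on trees, raising some link success probabilities from zero to one multiplies this MSD by at least $N^{1-o(1)}$. Such algorithms exist when $B\ge5\log_2N$. ■

Now run sum-and-count on the sparse network of Section III-D. Let the hub pool the last $W'=\lceil1/(\gamma r^{h/2})\rceil\ge\sqrt n$ waves and broadcast the result. The cancellation rule ensures that no measurement is counted twice.

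By (2) and (3), a wave is not cancelled and delivers at least $r^h/2$ measurements with probability at least $0.9$. These events are independent for waves spaced more than $h$ apart. Hoeffding's inequality, applied to each residue class modulo $h+1$, gives $c_{\rm tot}\ge W'r^h/4$ except with probability $(h+1)e^{-W'/(Ch)}$.

Since $c_{\rm tot}\ge1$ and $A\le W'+h+1$, relation (16) bounds every agent's MSD by $C\gamma r^{-h/2}$. On the full network, flooding delivers all these measurements and attains the same bound. We combine this with (15) and Theorem 2.

**Corollary 2:** (Added links degrade the optimal steady state) Take the setting of Theorem 2 with $B\ge5\log_2N$. Let $\mathrm{MSD}^{\rm opt}$ be the infimum of $\limsup_i\mathrm{MSD}_{net}(i)$ over the algorithms allowed there. Then

$$\mathrm{MSD}^{\rm opt}(\text{sparse})\le\gamma\,n^{-1/2+o(1)},\qquad\mathrm{MSD}^{\rm opt}(\text{full})\ge\gamma\,n^{-o(1)}.$$

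The two networks collect the same measurements, and every link that is up in the sparse network is up in the full one. Flooding attains $\gamma\,n^{-1/2+o(1)}$ on both. ■

The agents cannot simply ignore the added links, because they cannot tell which links were added.

### C. Sharpness and scope

Neither exponent can be increased. For a constant parameter, an isolated agent attains $1/T$, and the centralized minimax error is of order $1/(NT)$. In tracking, the hub alone attains $O(\gamma)$ by averaging its last $\lceil1/\gamma\rceil$ measurements. The testing argument of Section III-D, with information $n$ per instant, shows that no method improves on order $\gamma/\sqrt n$. The corollaries therefore remove the whole cooperation gain, up to subpolynomial factors.

These are worst-case results. They require that senders not know their receivers in advance, and the number of layers grows slowly with the network. Theorem 1 uses one-way links. In Theorem 2, link failures and agent activity are dependent, and $N$ grows as the drift vanishes. Thus there is no conflict with the fixed-network, small step-size results of [1], [3], or with the simulations of [3]. We make no claim about networks whose links fail independently with symmetric probabilities.

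## V. Conclusion

We examined whether a short-packet algorithm can always turn better connectivity into better learning. Even for one scalar task, it cannot when senders do not know who will hear them. In a stationary asynchronous network, added links can raise the optimal steady-state MSD by a factor $n^{1/2-o(1)}$. Over short horizons with one-way links, the loss can reach $N^{1-o(1)}$. Any guarantee that compares such algorithms with flooding, uniformly in the network size, must therefore restrict the failure process or supply information about the receivers. It remains open how much of that information is needed, and whether the steady-state loss persists when the number of agents is close to the number active at each instant.
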